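\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Singularities in two-component normal mixtures\\ of arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the mappings $F=(f_1,f_2)\colon\R^d\to\R^2_{>0}$ formed by two normal densities, for every $d\ge2$. When the means are distinct, there are exactly $2^{d-2}(2^{d-1}+1)$ classes under $\A$-equivalence, and topological equivalence gives the same classes. A complete invariant is a finite word computed from the means and the covariance matrices. The case $d=2$ is the classification into three types by Kabata, Matsumoto, Uchida and Ueki. We also find all the modalities that occur in each class.
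\end{abstract}

\section{Introduction}
The shape of a two-component normal mixture is governed, for all mixing proportions at once, by a single mapping into the plane. The purpose of this paper is to classify these mappings in every dimension.

Fix $d\ge2$. For mean vectors $\mu_i\in\R^d$ and positive definite matrices $\Sigma_i$, write
\[
f_i(x)=\frac{1}{(2\pi)^{d/2}|\Sigma_i|^{1/2}}
\exp\Big(-\frac12(x-\mu_i)^T\Sigma_i^{-1}(x-\mu_i)\Big)\qquad(i=1,2).
\]
Every mixture $M_c=cf_1+(1-c)f_2$, $0\le c\le1$, factors through the \emph{product mapping} $F=(f_1,f_2)\colon\R^d\to\R^2_{>0}$. The \emph{modality} of the pair is the largest number of modes (local maximum points) of $M_c$ as $c$ varies.

Let $S(F)$ be the set where $dF$ has rank less than $2$, and put $C(F)=F(S(F))$. Mappings $F$ and $\hat F$ are \emph{$\A$-equivalent} if $\Psi\circ F=\hat F\circ\Phi$ for some $C^\infty$ diffeomorphisms $\Phi$ between the sources and $\Psi$ between the targets. They are \emph{topologically equivalent} if this holds with homeomorphisms. Both notions are global, and the target of a product mapping is always the open quadrant.

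For $d=2$ and $\mu_1\ne\mu_2$, Kabata, Matsumoto, Uchida and Ueki \cite{KMUU} proved that there are three $\A$-classes. Their singular sets are a hyperbola, two intersecting lines and a line, and their modalities are at most $3$, $2$ and $2$. The proof takes logarithms and uses normal forms of quadratic mappings of the plane. Such mappings have finitely many types even under affine changes of coordinates \cite{FJ}. This is special to $d=2$: quadratic mappings $\R^d\to\R^2$ depend on $(d+1)(d+2)$ parameters, which exceeds the dimension of the group of affine changes by $2d-4$.

We show that all these parameters can be removed by diffeomorphisms. To a pair with $\mu_1\ne\mu_2$ we attach a word, its \emph{symbol}, and we prove that the symbol up to reversal is a complete invariant for both equivalences. The number of classes is exactly
\[
2^{d-2}(2^{d-1}+1)=3,\ 10,\ 36,\ 136,\ \dots\qquad(d=2,3,4,5,\dots)
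\]
(Theorem \ref{thm:main}). No genericity is assumed. Table \ref{tab} displays the first new case, $d=3$.

\begin{table}[htb]
\centering\small
\begin{tabular}{l|c|c|l|c|l}
\hline
Symbol & Diagonal of $A$ & $b$ & $S(F)$ & $r$ & Modalities\\
\hline\hline
$\sP_1\sC_0\sP_1\sC_0\sP_1$ & $1,2,3$ & $(1,1,1)$ & twisted cubic & 3 & $1,2,3,4$\\
\hline
$\sP_1\sC_0\sP_1\sN_1$ & $1,2,3$ & $(1,1,0)$ & hyperbola and line & 2 & $1,2,3$\\
$\sP_1\sN_1\sC_0\sP_1$ & $1,2,5$ & $(1,0,1)$ & hyperbola and line & 2 & $1,2,3$\\
$\sP_1\sC_1\sP_1$ & $1,2,3$ & $(1,0,1)$ & hyperbola and line & 2 & $1,2,3$\\
$\sP_2\sC_0\sP_1$ & $1,1,3$ & $(1,0,1)$ & hyperbola & 2 & $1,2,3$\\
\hline
$\sP_1\sN_1\sN_1$ & $1,2,3$ & $(1,0,0)$ & three lines & 1 & $1,2$\\
$\sN_1\sP_1\sN_1$ & $1,2,3$ & $(0,1,0)$ & three lines & 1 & $1,2$\\
$\sP_1\sN_2$ & $1,2,2$ & $(1,0,0)$ & line and plane & 1 & $1,2$\\
$\sP_2\sN_1$ & $1,1,2$ & $(1,0,0)$ & two lines & 1 & $1,2$\\
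$\sP_3$ & $1,1,1$ & $(1,0,0)$ & line & 1 & $1,2$\\
\hline
\end{tabular}
\caption{The ten classes for $d=3$ and $\mu_1\ne\mu_2$. Each is represented by $\mu_1=0$, $\Sigma_1=I$, $\mu_2=A^{-1}b$, $\Sigma_2=A^{-1}$, with $A$ diagonal.}
\label{tab}
\end{table}

The number $r$ of connected components of $S(F)$ is the rank of an explicit matrix (Proposition \ref{prop:rank}). In every class, the modalities that occur are exactly $1,\dots,r+1$ (Theorem \ref{thm:modality}). Pairs with equal means are classified in Proposition \ref{prop:equal}. They form uncountably many classes when $d\ge4$, and so do triples with distinct means when $d\ge5$. Thus finiteness needs both of our hypotheses.

Section 2 classifies the quadratic mappings behind $F$ and contains the main arguments. Section 3 applies this to normal densities. Section 4 treats modality, and Section 5 gives examples.

\begin{rem}
The planar classification in \cite{KMUU} builds on the generalized distance-squared mappings of \cite{INOR}. Proportional covariance matrices lead in any dimension to the definite fold of \cite{IN}. Farnik \cite{Farnik} classified quadratic mappings $\mathbb C^3\to\mathbb C^2$ up to affine and topological equivalence, leaving the real case open. For homogeneous quadratic mappings, see \cite{UV} and its references.

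The description of the critical points of a quadratic function on a sphere, including identity \eqref{eq:order} below, is classical \cite{FG,Gander}. Our diffeomorphisms come from the homotopy method of Thom, Levine and Mather (see \cite{GG}). Section 4 uses the ridgeline of Ray and Lindsay \cite{RL}, and its upper bound is essentially due to Ray and Ren \cite{RR}. For modes of mixtures with more components, see \cite{AEH,AR,OK}.
\end{rem}

\section{Quadratic mappings into the plane}
For a real symmetric $d\times d$ matrix $A$ and $b\in\R^d$, consider the proper mapping
\[
G=G_{A,b}=(u,v)\colon\R^d\to\R^2,\qquad u=|x|^2,\quad v=\ip{Ax}{x}-2\ip bx .
\]
We also use $(u,v)$ as coordinates of the target. Throughout this section $b\ne0$.

Call an eigenvalue $\lambda$ of $A$ \emph{active} if $b$ has nonzero projection to its eigenspace $E_\lambda$, and \emph{inactive} otherwise. Let $a_1<\dots<a_r$ be the active eigenvalues, and let $b_1,\dots,b_r$ be the corresponding projections of $b$. Put
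\[
g(t)=\sum_{i=1}^r\frac{|b_i|^2}{a_i-t},\qquad
\sigma(t)=\sum_{i=1}^r\frac{b_i}{a_i-t},\qquad
\gamma(t)=\big(g'(t),\,tg'(t)-g(t)\big),
\]
with $\sigma(\infty)=0$ and $\gamma(\infty)=0$. The function $g''$ is positive on $(-\infty,a_1)$ and negative on $(a_r,\infty)$. Since $g'''>0$, it increases from $-\infty$ to $\infty$ on each $(a_i,a_{i+1})$. So it has exactly one zero $\theta_i$ there, and this zero is simple.

\begin{defin}\label{def:symbol}
List the points of $\operatorname{spec}A\cup\{\theta_1,\dots,\theta_{r-1}\}$ in increasing order. For each point $t$, let $n=\dim\ker(A-t)$, and write
\[
\sP_n\ \text{ if $t$ is some $a_i$},\qquad
\sC_n\ \text{ if $t$ is some $\theta_i$},\qquad
\sN_n\ \text{ otherwise}.
\]
The resulting word is the \emph{symbol} of $(A,b)$.
\end{defin}

A word in the letters $\sP_n,\sN_n$ ($n\ge1$) and $\sC_n$ ($n\ge0$) is \emph{admissible of weight $d$} if its subscripts sum to $d$ and deleting all letters $\sN$ leaves an alternating word $\sP\sC\sP\cdots\sC\sP$, possibly a single $\sP$. Every symbol is admissible. Conversely, take an admissible word with $r$ letters $\sP$. Choose any $0<a_1<\dots<a_r$ and any lengths $|b_i|>0$. These determine the $\theta_i$, and positive inactive eigenvalues can then be placed as the word prescribes. Hence every admissible word is a symbol with $A$ positive definite.

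\begin{thm}\label{thm:quadratic}
For $b,\hat b\ne0$, the following are equivalent:
\begin{enumerate}
\item $G_{A,b}$ and $G_{\hat A,\hat b}$ are $\A$-equivalent.
\item $G_{A,b}$ and $G_{\hat A,\hat b}$ are topologically equivalent.
\item The symbols of $(A,b)$ and $(\hat A,\hat b)$ are equal or are reverses of each other.
\end{enumerate}
\end{thm}

Clearly 1 implies 2. We prove the other implications in \S\ref{ss:invariance} and \S\ref{ss:trivial}. Note that replacing $(A,b)$ by $(-A,-b)$ reverses the symbol and composes $G$ with the reflection $(u,v)\mapsto(u,-v)$.

\subsection{Singular points and singular fibers}
The origin is singular. A point $x\ne0$ is singular if and only if $(A-t)x=b$ for some $t\in\R$. This $t$ is unique, and we call it the \emph{multiplier} of $x$. If $x_0$ has multiplier $t$, then
\begin{equation}\label{eq:taylor}
(v-tu)(x_0+h)-(v-tu)(x_0)=\ip{(A-t)h}{h}.
\end{equation}

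\begin{prop}\label{prop:sing}
The following hold:
\begin{enumerate}
\item $S(G)$ is the union of the curve $\sigma(t)$, $t\in(\R\cup\{\infty\})\setminus\{a_1,\dots,a_r\}$, and the affine spaces $\sigma(\lambda)+E_\lambda$ with $\lambda$ inactive.
\item $G(\sigma(t))=\gamma(t)$, and $G(\sigma(t)+y)=\gamma(t)+|y|^2(1,\lambda)$ if $\lambda$ is inactive and $y\in E_\lambda$.
\item If $x_1,x_2$ have multipliers $t_1,t_2$ and $u(x_1)=u(x_2)$, then
\begin{equation}\label{eq:order}
v(x_2)-v(x_1)=\tfrac12(t_2-t_1)|x_2-x_1|^2 .
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof}
For 1, solve $(A-t)x=b$ in each eigenspace. Substitution gives 2. For 3, apply \eqref{eq:taylor} at $x_1$ with $h=x_2-x_1$ and at $x_2$ with $h=x_1-x_2$, and subtract.
\end{proof}

By \eqref{eq:order}, points with different multipliers have different images. Therefore $C(G)$ consists of $r$ disjoint properly embedded topological lines, traced by $\gamma$, together with a ray attached at $\gamma(\lambda)$ for each inactive $\lambda$. There are no other intersections. The only singular point over $\gamma(t)$ is $\sigma(t)$. The singular points over any other point of a ray form a sphere of dimension $\dim E_\lambda-1$. Since $\gamma'(t)=g''(t)(1,t)$, the curve $\gamma$ has exactly $r-1$ cusps, at the parameters $\theta_i$.

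In the next statement, $Q$ stands for a nondegenerate quadratic form in the indicated variables.

\begin{prop}\label{prop:local}
The germ of $G$ is $\A$-equivalent to
\begin{enumerate}
\item a fold $(x_1,Q(x_2,\dots,x_d))$ at the origin, and at $\sigma(t)$ if $t$ is neither an eigenvalue nor some $\theta_i$;
\item a cusp $(x_1,x_1x_2+x_2^3+Q(x_3,\dots,x_d))$ at $\sigma(\theta_i)$, if $\theta_i$ is not an eigenvalue;
\item $(x_1,Q(x_2,\dots,x_{d-n+1}))$ at $\sigma(\lambda)+y$, if $\lambda$ is inactive of multiplicity $n$ and $0\ne y\in E_\lambda$.
\end{enumerate}
\end{prop}
\begin{proof}
At the origin, $dv\ne0$ and $u|_{v=0}$ has a nondegenerate minimum. The Morse lemma with parameters gives a fold.

For finite $t$, put $x_0=\sigma(t)$, $p=\sigma'(t)$ and $B=A-t$. Then
\begin{equation}\label{eq:p}
Bp=x_0,\qquad \ip{Bp}{p}=\ip{x_0}{p}=\tfrac12g''(t).
\end{equation}
Use $u$ and the orthogonal projection to $x_0^\perp$ as coordinates near $x_0$. By \eqref{eq:taylor}, the Hessian of $V=v-tu$ on the sphere through $x_0$ is the restriction of $2B$ to $x_0^\perp$. Suppose that $B$ is invertible. If $g''(t)\ne0$, this Hessian is nondegenerate, which proves 1. If $g''(t)=0$, its kernel is $\R p$. Along a curve $x_0+zp-z^2|p|^2x_0/(2|x_0|^2)+O(z^3)$ on the sphere, we have $V=V(x_0)-|p|^2z^3+O(z^4)$. Moreover $\partial_u\partial_pV=1$ at $x_0$. So $u$ versally unfolds an $A_2$ critical point, up to additive constants, and 2 follows.

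For 3, write $x=\sigma(\lambda)+y+h$ with $h\in E_\lambda^\perp$. Then $(u,y/|y|,h)$ gives local coordinates, and $v-\lambda u$ is a constant plus the nondegenerate form $\ip{(A-\lambda)h}{h}$.
\end{proof}

Let $n_-(t)$ and $n_+(t)$ count, with multiplicity, the eigenvalues of $A$ that are smaller and larger than $t$, respectively. We set $S^{-1}=\emptyset$.

\begin{lem}\label{lem:fiber}
For $t\in\R\setminus\{a_1,\dots,a_r\}$, the punctured fiber $G^{-1}(\gamma(t))\setminus\{\sigma(t)\}$ is homotopy equivalent to $S^{n_-(t)-1}$ if $g''(t)>0$, to $S^{n_+(t)-1}$ if $g''(t)<0$, and to a point if $g''(t)=0$.
\end{lem}
\begin{proof}
Keep the notation of \eqref{eq:p}, which also holds when $t$ is an inactive eigenvalue. The point $x_0+h$ lies in the fiber if and only if $2\ip{x_0}{h}+|h|^2=0$ and $\ip{Bh}{h}=0$. The inversion $k=-2h/|h|^2$ therefore identifies the punctured fiber with
\[
Z=\{k\mid \ip{x_0}{k}=1,\ \ip{Bk}{k}=0\}.
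\]
Let $\kappa=g''(t)/2$. If $\kappa\ne0$, the splitting $\R^d=\R p\oplus x_0^\perp$ is orthogonal for the form $B$. Writing $k=p/\kappa+k'$ identifies $Z$ with $\{k'\in x_0^\perp\mid\ip{Bk'}{k'}=-1/\kappa\}$. On $x_0^\perp$ the form has $n_-(t)$ negative squares if $\kappa>0$, and $n_+(t)$ positive squares if $\kappa<0$. So $Z$ is the product of the stated sphere and a Euclidean space.

If $\kappa=0$, then $p$ is parallel to the hyperplane $\ip{x_0}{k}=1$, on which
$\ip{B(k+sp)}{k+sp}=\ip{Bk}{k}+2s$. Thus $Z$ is a graph over $\R^{d-2}$.
\end{proof}

\subsection{Topological invariance of the symbol}\label{ss:invariance}
\begin{proof}[Proof of $2\Rightarrow3$ in Theorem \ref{thm:quadratic}]
Write $\hat G=G_{\hat A,\hat b}$, and suppose that $\Psi\circ G=\hat G\circ\Phi$ with homeomorphisms $\Phi,\Psi$. After replacing $(\hat A,\hat b)$ by its negative if necessary, $\Psi$ preserves orientation. We show that the symbols are then equal.

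\emph{The singular set.} The points where $G$ is locally topologically equivalent to a linear projection onto $\R^2$ form an open set $\Omega$, which contains all regular points. By Proposition \ref{prop:local}, on a dense subset of $S(G)$ the germ has the form $(x_1,Q)$ with $Q\ne0$. If $Q$ is definite, this mapping is not open. If $Q$ is indefinite, its zero fiber is the product of a Euclidean space and a cone over a product of two spheres. The local homology at the origin then has total rank $3$, so the fiber is not a manifold. Hence $S(G)=\R^d\setminus\Omega$. It follows that $\Phi(S(G))=S(\hat G)$ and $\Psi(C(G))=C(\hat G)$.

\emph{The order of the eigenvalues.} For large $K$, the set $C(G)\cap\{u\ge K\}$ is a disjoint union of graphs over $[K,\infty)$, which we call tails. Each inactive eigenvalue gives one tail. Each $a_i$ gives two, corresponding to $t\uparrow a_i$ and $t\downarrow a_i$. By \eqref{eq:order}, they are arranged from bottom to top in the order of their multipliers.

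Extended to the one-point compactification, $\Psi$ preserves the cyclic order of the tails at infinity and of the sectors between them. Spheres in $\R^d$ are connected, so the image of $G$ fills the region between the lowest and highest tails. Thus exactly one sector at infinity lies outside the image. Since $\Psi$ carries the image of $G$ onto that of $\hat G$, it matches the tails in their order from bottom to top.

\emph{The multiplicities.} Over a point of a tail, the singular points form $S^{n-1}$ for an inactive eigenvalue of multiplicity $n$, and a single point for an active eigenvalue. The active tails come in consecutive pairs. Hence the distinct eigenvalues of $A$ and $\hat A$ correspond in increasing order, active to active, and the inactive multiplicities agree. On the lower tail of $a_i$ we have $g''>0$, and on the upper tail $g''<0$. By Lemma \ref{lem:fiber}, the punctured fibers there determine $n_-(a_i)$ and $n_+(a_i)$. So the multiplicity $d-n_-(a_i)-n_+(a_i)$ is also preserved.

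\emph{The positions of the $\theta_i$.} The curve $\gamma((a_i,a_{i+1}))$ is the only embedded line in $C(G)$ running from the upper tail of $a_i$ to the lower tail of $a_{i+1}$. Therefore $\Psi$ induces an increasing homeomorphism $(a_i,a_{i+1})\to(\hat a_i,\hat a_{i+1})$. It sends inactive eigenvalues to inactive eigenvalues, since these are the branch points. It sends $\theta_i$ to $\hat\theta_i$, since by Lemma \ref{lem:fiber} this is the only parameter in the interval with a contractible punctured fiber. The symbols are therefore equal.
\end{proof}

\subsection{Construction of the equivalence}\label{ss:trivial}
\begin{lem}\label{lem:path}
Suppose that two pairs have the same symbol. After an orthogonal change of coordinates in one of them, they are the members $\tau=0,1$ of a smooth family $(A_\tau,b_\tau)$, $\tau\in\R$, with constant symbol and constant eigenspaces. The family can be taken constant for $\tau\le0$ and for $\tau\ge1$.
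\end{lem}
\begin{proof}
An orthogonal change makes corresponding eigenspaces equal and corresponding vectors $b_i$ positively proportional. Interpolate the $a_i$ and $b_i$ linearly. The simple zeros $\theta_i$ then move smoothly. The points $a_1<\theta_1<a_2<\dots<a_r$ divide $\R$ into intervals. For an inactive eigenvalue in a bounded interval, interpolate its barycentric coordinate linearly. In an unbounded interval, interpolate its distance from the endpoint. An inactive eigenvalue equal to $\theta_i$ is kept equal to $\theta_i$. This preserves the symbol. Finally, reparametrize the path.
\end{proof}

Fix such a family, and put $G_\tau=G_{A_\tau,b_\tau}$ and $\bG(\tau,x)=(\tau,G_\tau(x))$. We usually suppress $\tau$. A dot denotes the partial derivative in $\tau$, taken with $x$ or $t$ fixed. We look for smooth $\tau$-dependent vector fields $\xi$ on $\R^d$ and $\eta=(\eta_1,\eta_2)$ on $\R^2$ such that
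\begin{equation}\label{eq:lift}
\dot G+dG(\xi)=\eta\circ\bG .
\end{equation}
Say that $\eta$ \emph{lifts} at $(\tau_0,x_0)$ if \eqref{eq:lift} has a solution $\xi$ near that point. Every $\eta$ lifts at a regular point.

\begin{lem}\label{lem:criterion}
Let $x_0\ne0$ be a singular point of $G_{\tau_0}$ with multiplier $t_0$. If $t_0$ is an eigenvalue, let $\lambda=\lambda(\tau)$ be its continuation and put $w_0=|x_0-\sigma(t_0)|^2$. Consider the following identities for $(\tau,t,w)$ near $(\tau_0,t_0,w_0)$:
\begin{align}
(\eta_2-t\eta_1)\big(\tau,\gamma(t)\big)&=-\dot g(t),\label{eq:a}\\
(\eta_2-\lambda\eta_1)\big(\tau,\gamma(\lambda)+w(1,\lambda)\big)&=-\dot g(\lambda)+\dot\lambda w.\label{eq:b}
\end{align}
Then $\eta$ lifts at $(\tau_0,x_0)$ in each of these cases:
\begin{enumerate}
\item $t_0$ is not an eigenvalue, and \eqref{eq:a} holds;
\item $t_0$ is an eigenvalue, $w_0>0$, and \eqref{eq:b} holds;
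\item $t_0$ is an eigenvalue, $w_0=0$, and both identities hold.
\end{enumerate}
\end{lem}
\begin{proof}
Extend the multiplier to the function $t=\ip{Ax-b}{x}/|x|^2$, and put $e=(A-t)x-b$, so that $e\perp x$. Let $J$ be the ideal generated by the components of $e$ in the ring of smooth germs at $(\tau_0,x_0)$. It suffices to prove
\begin{equation}\label{eq:ideal}
\eta_2\circ\bG-t\,\eta_1\circ\bG-\dot v\in J.
\end{equation}
Indeed, write this germ as $2\ip e\zeta$. After projecting $\zeta$ we may assume $\zeta\perp x$. Since $du=2\ip x\cdot$ and $dv=2\ip{e+tx}{\cdot}$, the field $\xi=\zeta+(\eta_1\circ\bG)\,x/(2|x|^2)$ solves \eqref{eq:lift}.

In cases 2 and 3, let $y$ be the component of $x$ in $E_\lambda$. In case 1, let $y=0$ and omit the terms containing $\lambda$ below. Put $w=|y|^2$. On every other eigenspace $A-t$ is invertible, so $x\equiv\sigma(t)+y$ modulo $J$. Also $(\lambda-t)w=\ip ey\in J$. By Hadamard's lemma, smooth functions preserve congruences modulo $J$. Using $\dot v=\ip{\dot Ax}{x}-2\ip{\dot b}{x}$, we obtain
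\[
G\equiv\gamma(t)+w(1,\lambda),\qquad \dot v\equiv-\dot g(t)+\dot\lambda w .
\]
Hence the germ in \eqref{eq:ideal} is congruent to
\[
D(\tau,t,w)=(\eta_2-t\eta_1)\big(\tau,\gamma(t)+w(1,\lambda)\big)+\dot g(t)-\dot\lambda w .
\]
In case 1 this is zero. In the other cases, regard $\tau,t,w$ as independent variables. In case 2, $D$ vanishes on $t=\lambda$, and $w$ is a unit. In case 3, $D$ vanishes on both $t=\lambda$ and $w=0$. Either way $D$ is a smooth multiple of $(\lambda-t)w$, which proves \eqref{eq:ideal}.
\end{proof}

\begin{lem}\label{lem:fields}
There is a constant $K$ with the following property. Every singular value $(\tau_0,u_0,v_0)$ of $\bG$ has a neighborhood $W$ carrying a field $\eta$ for which \eqref{eq:lift} is solvable on $\bG^{-1}(W)$, and such that $\eta_1=0$ if $u_0>K$.
\end{lem}
\begin{proof}
It is enough to find $\eta$ that lifts at the singular points over the given value. Since $\bG$ is proper, $\eta$ then lifts at every point of $\bG^{-1}(W)$ for small $W$, and a partition of unity glues the local solutions $\xi$. There are four cases.

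\emph{(i) The value is $\gamma(\infty)$.} The Morse lemma with parameters gives coordinates $(\tau,v,\zeta)$ near $(\tau_0,0)$ in which $u=\psi(\tau,v)+|\zeta|^2$. Take $\eta=(\partial_\tau\psi,0)$. The field $\partial_\tau$ of these coordinates provides a lift.

\emph{(ii) The value is $\gamma(t_0)$, where $t_0\in\R$ is neither an eigenvalue nor some $\theta_i$.} Solve $u=g'(t)$ for $t=t(\tau,u)$ and take $\eta=(0,-\dot g(t(\tau,u)))$. Then \eqref{eq:a} holds.

\emph{(iii) The value is $\gamma(\lambda)+w_0(1,\lambda)$, with $\lambda$ inactive and $w_0>0$.} The field $\eta=\big(0,-\dot g(\lambda)+\dot\lambda(u-g'(\lambda))\big)$ satisfies \eqref{eq:b}.

\emph{(iv) The value is $\gamma(\lambda)$, where $\lambda=\lambda(\tau)$ is an inactive eigenvalue, or some $\theta_i$, or both.} Put
\[
U=u-g'(\lambda),\qquad V=v-\lambda u+g(\lambda),\qquad k=\dot g'(\lambda)+\dot\lambda g''(\lambda).
\]
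For functions $\alpha,\beta$ to be chosen, define $\eta$ by
\[
\eta_1=k-V\beta(\tau,U),\qquad
\eta_2-\lambda\eta_1=-\dot g(\lambda)+\dot\lambda U+V\alpha(\tau,U).
\]
At $\gamma(\lambda)+w(1,\lambda)$ we have $(U,V)=(w,0)$, so \eqref{eq:b} holds. Now restrict $U,V$ to $\gamma(t)$, and put $z=t-\lambda$. Both vanish at $z=0$, and
\[
\partial_zU=g''(\lambda+z),\qquad \partial_zV=z\,g''(\lambda+z).
\]
Identity \eqref{eq:a} becomes
\begin{equation}\label{eq:division}
V\cdot\big(\alpha(\tau,U)+z\beta(\tau,U)\big)=R,\qquad
R:=kz+\dot g(\lambda)-\dot g(\lambda+z)-\dot\lambda U .
\end{equation}
At $z=0$ we have
\[
R=\partial_zR=0,\qquad
\partial_z^2R=-\dot g''(\lambda)-\dot\lambda g'''(\lambda)=-\frac{d}{d\tau}\big[g''(\lambda)\big].
\]
If $g''(\lambda)\ne0$ at $\tau_0$, then $V$ is $z^2$ times a unit, so $R/V$ is smooth. Since $(\tau,U)$ are coordinates in the $(\tau,z)$-plane, \eqref{eq:division} is solved with $\beta=0$.

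If $g''(\lambda)=0$ at $\tau_0$, then $g''(\lambda)=0$ for all $\tau$, because the symbol is constant. Hence $z^3$ divides $R$. Since $g'''>0$, the functions $U$ and $V$ are $z^2$ and $z^3$ times units, and $R/V$ is again smooth. By the Malgrange preparation theorem \cite[Chapter IV]{GG}, applied to the fold $(\tau,z)\mapsto(\tau,U)$, every smooth germ in $(\tau,z)$ has the form $\alpha(\tau,U)+z\beta(\tau,U)$. This solves \eqref{eq:division}.

In cases (ii)--(iv), Lemma \ref{lem:criterion} shows that $\eta$ lifts. We have $\eta_1=0$ in (ii) and (iii). In (i) and (iv), $u_0$ is $0$ or $g'(\lambda)$, and these values are bounded because the family varies only for $\tau\in[0,1]$.
\end{proof}

\begin{proof}[Proof of $3\Rightarrow1$ in Theorem \ref{thm:quadratic}]
We may assume that the symbols are equal, and we take the family of Lemma \ref{lem:path}. Cover the closed set of singular values of $\bG$ by neighborhoods from Lemma \ref{lem:fields} of diameter less than $1$. On the open set of all other values use $\eta=0$, which lifts there. Choose a locally finite partition of unity $\{\rho_j\}$ subordinate to this cover of $\R\times\R^2$, with corresponding solutions $(\xi^j,\eta^j)$. Then
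\[
\xi=\sum_j(\rho_j\circ\bG)\,\xi^j,\qquad \eta=\sum_j\rho_j\eta^j
\]
solve \eqref{eq:lift} everywhere.

We check that both fields can be integrated over $0\le\tau\le1$. On the image of $\bG$ we have $u\ge0$ and $|v|\le K'(1+u)$ for a constant $K'$. The support of $\eta$ is within distance $1$ of this image. So, for each $K''$, the part of the support with $0\le\tau\le1$ and $u\le K''$ is compact. Since $\eta_1=0$ for $u>K+1$, the function $\eta_1$ is bounded for $0\le\tau\le1$. Thus $u$ stays bounded along a trajectory of $\eta$, and the trajectory can move only within a compact set. Along a trajectory of $\xi$, the derivative $\frac{d}{d\tau}|x|^2=\eta_1\circ\bG$ is bounded as well. These bounds apply in both time directions.

The flows $\Phi_\tau$ of $\xi$ and $\Psi_\tau$ of $\eta$ are therefore diffeomorphisms for $0\le\tau\le1$. Equation \eqref{eq:lift} gives $G_1\circ\Phi_1=\Psi_1\circ G_0$.
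\end{proof}

\section{Product mapping of multivariate normal distributions}
For a pair of normal densities, put
\[
\delta=\mu_2-\mu_1,\qquad A=\Sigma_1^{1/2}\Sigma_2^{-1}\Sigma_1^{1/2},\qquad b=A\Sigma_1^{-1/2}\delta .
\]
There are constants $k_1,k_2>0$ such that
\begin{equation}\label{eq:reduce}
F(\mu_1+\Sigma_1^{1/2}x)=\big(k_1e^{-u(x)/2},\,k_2e^{-v(x)/2}\big).
\end{equation}
Thus $F$ is $\A$-equivalent to $G_{A,b}$. Every $(A,b)$ with $A$ positive definite arises in this way, from $\mu_1=0$, $\Sigma_1=I$, $\mu_2=A^{-1}b$, $\Sigma_2=A^{-1}$. When $\mu_1\ne\mu_2$, we define the \emph{symbol of $F$} to be that of $(A,b)$.

\begin{thm}\label{thm:main}
Let $d\ge2$, and consider product mappings of pairs of normal densities on $\R^d$ with distinct means.
\begin{enumerate}
\item Two such mappings are $\A$-equivalent if and only if they are topologically equivalent, and this holds if and only if their symbols agree up to reversal.
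\item Every admissible word of weight $d$ occurs as a symbol. The number of classes is $2^{d-2}(2^{d-1}+1)$.
\end{enumerate}
\end{thm}
\begin{proof}
Statement 1 follows from \eqref{eq:reduce} and Theorem \ref{thm:quadratic}. Admissible words were realized after Definition \ref{def:symbol}, so it remains to count them.

Let $*$ denote any number of repetitions, with arbitrary subscripts. The generating functions by weight of a letter $\sP$, a letter $\sC$ and a string $\sN^*$ are
\[
P(z)=\frac z{1-z},\qquad C(z)=\frac1{1-z},\qquad N(z)=\frac{1-z}{1-2z}.
\]
Words of the form $\sN^*(\sP\sN^*\sC\sN^*)^*$ have generating function
\[
H=\frac{N}{1-PCN^2}=\frac{1-2z}{1-4z}.
\]
An admissible word is uniquely such a word followed by $\sP\sN^*$. Since $HPN=z/(1-4z)$, there are $4^{d-1}$ admissible words of weight $d$.

An admissible word has an odd number of letters other than $\sN$. In a palindrome, the middle one of these is the center of the word. Separating the cases where it is $\sP$ or $\sC$, we find that palindromes have generating function
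\[
H(z^2)P(z)+(HPN)(z^2)\,C(z)=\frac{z(1-2z^2)+z^2}{(1-z)(1-4z^2)}=\frac z{1-2z}.
\]
So there are $2^{d-1}$ palindromes, and $(4^{d-1}+2^{d-1})/2$ words up to reversal.
\end{proof}

The symbol can be read directly from the statistical parameters. The matrix $T=\Sigma_1\Sigma_2^{-1}$ equals $\Sigma_1^{1/2}A\Sigma_1^{-1/2}$. Decompose $\delta=\delta_1+\dots+\delta_r$ into eigenvectors of $T$ with distinct eigenvalues. These eigenvalues are the $a_i$, and the $\theta_i$ are the real solutions of
\[
\sum_{i=1}^r\frac{a_i^2\,\delta_i^T\Sigma_1^{-1}\delta_i}{(a_i-t)^3}=0 .
\]

\begin{prop}\label{prop:rank}
Suppose $\mu_1\ne\mu_2$. Then the following hold:
\begin{enumerate}
\item $S(F)$ has $r$ connected components, and $r=\operatorname{rank}(\delta,T\delta,\dots,T^{d-1}\delta)$.
\item $r=1$ if and only if $\Sigma_1^{-1}\delta$ and $\Sigma_2^{-1}\delta$ are parallel.
\item The symbol is $\sP_d$ if and only if $\Sigma_1$ and $\Sigma_2$ are proportional.
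\item The pairs with $r=d$ form a single class, which is open and dense.
\end{enumerate}
\end{prop}
\begin{proof}
The components are described in Proposition \ref{prop:sing}. By Vandermonde's determinant, the vectors $T^j\delta$, $0\le j<d$, span the same space as $\delta_1,\dots,\delta_r$. This proves 1, and 2 follows. The symbol is $\sP_d$ exactly when $T$ is scalar, which gives 3. If $r=d$, the only admissible word is $\sP_1\sC_0\sP_1\cdots\sC_0\sP_1$. By 1, the condition $r=d$ is the nonvanishing of a nonzero rational function of the parameters.
\end{proof}

\begin{rem}
In \cite{KMUU}, a pair with nonproportional covariance matrices is called codirectional if $\delta$ is an eigenvector of both $\Sigma_1$ and $\Sigma_2$. After the normalization $\Sigma_1=I$ used in the proofs there, this agrees with the condition in statement 2. Without normalization it is stronger. For example, take
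\[
\Sigma_1=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad
\Sigma_2=\begin{pmatrix}3&2\\2&2\end{pmatrix},\qquad
\delta=\begin{pmatrix}1\\0\end{pmatrix}.
\]
Then $\Sigma_1^{-1}\delta=\Sigma_2^{-1}\delta$, so $S(F)$ is two intersecting lines, although $\delta$ is an eigenvector of neither matrix. The criterion in \cite[Theorem 3.7]{KMUU} should therefore be read in normalized coordinates.
\end{rem}

The remaining case $\mu_1=\mu_2$ is elementary, but its answer is of a different kind. To each eigenvalue $\lambda$ of $A$ attach the ray $\R_{\ge0}(1,\lambda)$, labeled by $\dim E_\lambda$.

\begin{prop}\label{prop:equal}
Two product mappings, each with equal means, are $\A$-equivalent if and only if a linear automorphism of $\R^2$ matches their labeled rays. For $d\ge4$ there are uncountably many classes.
\end{prop}
\begin{proof}
Here $G=G_{A,0}$ is homogeneous, and the origin is its only point of rank zero. If $\Psi\circ G=\hat G\circ\Phi$, then $\Phi$ and $\Psi$ fix the origins, and comparison of $2$-jets gives $d\Psi_0\circ G=\hat G\circ d\Phi_0$. The set $S(G)$ is the union of the eigenspaces, and their images are the rays. So $d\Psi_0$ matches the labeled rays. Conversely, $G(x)=\sum_\lambda|x_\lambda|^2(1,\lambda)$, where $x_\lambda$ is the component of $x$ in $E_\lambda$. A linear matching of the rays thus gives an equivalence after rescaling each eigenspace. When there are four rays, their cross-ratio up to permutations is an invariant.
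\end{proof}

\begin{rem}
Finiteness also fails for three densities with distinct means when $d\ge5$. On $\R\times\R^{d-1}$, take the quadratic exponents
\[
x^2+|y|^2,\qquad (x-1)^2+|y|^2,\qquad (x-2)^2+\ip{\Lambda y}{y},
\]
where $\Lambda$ is positive definite with four distinct eigenvalues. A change of target coordinates turns the product mapping into $(x,|y|^2,\ip{\Lambda y}{y})$. Its singular values form four half-planes with a common edge, and their cross-ratio is again an invariant.
\end{rem}

\section{Modality}
Ray and Ren \cite{RR} proved that a mixture of two normal densities on $\R^d$ has at most $d+1$ modes, and that this number is attained. We determine what happens inside each class of Theorem \ref{thm:main}.

\begin{thm}\label{thm:modality}
Fix a class whose symbol has $r$ letters $\sP$. The set of modalities of the pairs in this class is $\{1,2,\dots,r+1\}$.
\end{thm}

In particular, the classes in which no mixture has more modes than components are exactly those with $\Sigma_1^{-1}\delta$ parallel to $\Sigma_2^{-1}\delta$. The upper bound amounts to the theorem of \cite{RR} on the span of $b_1,\dots,b_r$. The additional assertion is that every value occurs in every class. The next two lemmas are versions of the arguments of \cite{RL,RR}, proved here in the form we need.

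Work in the coordinates of \eqref{eq:reduce}. The ridgeline is $\sigma(-s)$, $s>0$. Along it, $du/ds=-g''(-s)<0$ and $dv/ds=sg''(-s)$. Define
\[
\ell(s)=\log s+\tfrac12(u-v)(\sigma(-s)),\qquad
q(s)=s\ell'(s)=1-s(1+s)\sum_{i=1}^r\frac{|b_i|^2}{(a_i+s)^3}.
\]
For $0<c<1$, put $\nu_c=\log\big(ck_1/((1-c)k_2)\big)$. This takes every real value.

\begin{lem}\label{lem:ridge}
The modes of $M_c$ are the points $\sigma(-s)$ at which $\ell-\nu_c$ changes sign from negative to positive. If $q$ has at most $2k$ positive zeros, the modality is at most $k+1$.
\end{lem}
\begin{proof}
A critical point satisfies $cf_1x+(1-c)f_2(Ax-b)=0$, so it lies on the ridgeline. Moreover
\[
\frac d{ds}M_c(\sigma(-s))=\tfrac12g''(-s)\big(cf_1-s(1-c)f_2\big)
\]
has the sign of the nonconstant analytic function $\nu_c-\ell(s)$. So the stated points are the local maxima along the ridgeline.

Let $\sigma(-s_0)$ be one of them. For $x$ near it, choose $s$ near $s_0$ with $u(x)=u(\sigma(-s))$. Since $A+s$ is positive definite, \eqref{eq:taylor} gives $v(x)\ge v(\sigma(-s))$. Hence $M_c(x)\le M_c(\sigma(-s))\le M_c(\sigma(-s_0))$, and the point is a mode.

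If $q$ has at most $2k$ positive zeros, then $\ell-\nu_c$ has at most $2k+1$ zeros by Rolle's theorem. At most $k+1$ of them are upward crossings.
\end{proof}

\begin{lem}\label{lem:zeros}
The function $q$ has at most $2r$ positive zeros, counted with multiplicity.
\end{lem}
\begin{proof}
The polynomial $q(s)\prod_i(a_i+s)^3$ has degree $3r$, so it suffices to find $r$ negative roots. If some $a_i=1$, then $-1$ is a root. For $a_i\ne1$, the function $q$ tends to $-\infty$ as $s\to-a_i$ from the side facing $-1$, and to $+\infty$ from the other side. As $s\to-1$, it tends to $1$ or $+\infty$. Move from $-a_i$ toward $-1$ until the next pole or $-1$ is reached. The open interval traversed contains a root, and these intervals are disjoint.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:modality}]
The lemmas give the upper bound $r+1$. Fix $0\le k\le r$; we construct a pair of modality $k+1$. Choose $L$ with $e^L>8r$, and set
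\[
a_i=e^{4iL},\qquad |b_i|^2=\frac{2a_i^2\omega_i}{a_i+1},\qquad
\omega_i=\begin{cases}4L&(i\le k),\\ \varepsilon&(i>k).\end{cases}
\]
For every $\varepsilon>0$, we can choose multiplicities and positive inactive eigenvalues that give the prescribed symbol. These choices do not affect $\ell$. Integrating $q(s)/s$ shows that, up to an additive constant, $\ell$ equals
\[
\ell_\varepsilon(s)=\log s-\sum_{i=1}^r\omega_i\Theta_i(s),\qquad
\Theta_i=\frac{a_iy_i^2+2y_i-y_i^2}{a_i+1},\quad y_i=\frac s{a_i+s}.
\]
We have $y_i^2\le\Theta_i\le2y_i-y_i^2$. So $\Theta_i$ is within $2e^{-L}$ of $0$ for $s\le a_ie^{-L}$, and within $2e^{-L}$ of $1$ for $s\ge a_ie^L$. For $1\le j\le k$ it follows that
\[
|\ell_0(a_je^{-L})-3L|\le8kLe^{-L}<L,\qquad
|\ell_0(a_je^{L})-L|\le8kLe^{-L}<L .
\]
Also $\ell_\varepsilon\to-\infty$ as $s\to0$, and $\ell_\varepsilon\to\infty$ as $s\to\infty$. Thus, for all small $\varepsilon\ge0$, the function $\ell_\varepsilon-2L$ has at least $2k+1$ zeros, including $k+1$ upward crossings. For small $\varepsilon>0$, some $M_c$ therefore has at least $k+1$ modes.

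Put $q_\varepsilon=s\ell_\varepsilon'$. By Rolle's theorem, $q_0$ has at least $2k$ distinct positive zeros. By Lemma \ref{lem:zeros} with $k$ in place of $r$, it has exactly $2k$, all simple; for $k=0$ we have $q_0=1$. It tends to $1$ at both ends of $(0,\infty)$. As $\varepsilon\to0$, $q_\varepsilon$ converges to $q_0$ uniformly on $(0,\infty)$ and in $C^1$ on compact subsets. Hence $q_\varepsilon$ has exactly $2k$ positive zeros for small $\varepsilon$. By Lemma \ref{lem:ridge}, the modality is exactly $k+1$.
\end{proof}

\section{Examples}
\subsection{Dimension two}
\begin{exam}
The admissible words of weight $2$ are $\sP_1\sC_0\sP_1$, the mutually reverse words $\sP_1\sN_1$ and $\sN_1\sP_1$, and $\sP_2$. By Proposition \ref{prop:sing}, the singular sets are a hyperbola, two intersecting lines and a line. These are Types 1, 2 and 3 of \cite{KMUU}. Theorem \ref{thm:modality} gives the sets of modalities $\{1,2,3\}$, $\{1,2\}$ and $\{1,2\}$.
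\end{exam}

\subsection{Dimension three}
In the following examples $\mu_1=0$, $\Sigma_1=I$ and $\Sigma_2=\diag(1,\frac12,\frac13)$, so that $A=\diag(1,2,3)$. They show that, unlike in the plane, the shape of $S(F)$ does not determine the class.

\begin{exam}
For $\mu_2=(1,0,0)$ the symbol is $\sP_1\sN_1\sN_1$, and for $\mu_2=(0,\frac12,0)$ it is $\sN_1\sP_1\sN_1$. In both cases $S(F)$ consists of two skew lines and a third line meeting them. The two mappings are not topologically equivalent.
\end{exam}

\begin{exam}
Let $\mu_2=(\beta,0,\frac13)$ with $\beta>0$. Then $b=(\beta,0,1)$, and $S(F)$ is a hyperbola together with a line meeting it. The eigenvalue $2$ is inactive, and $g''(2)=2(1-\beta^2)$. The symbol is
\[
\sP_1\sC_0\sN_1\sP_1\quad(\beta<1),\qquad
\sP_1\sC_1\sP_1\quad(\beta=1),\qquad
\sP_1\sN_1\sC_0\sP_1\quad(\beta>1).
\]
All values $\beta\ne1$ give one $\A$-class. The value $\beta=1$, at which the image of the line starts at the cusp of $C(F)$, gives another.
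\end{exam}

\end{document}
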